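# Certifying Unrestricted Behavior Discovery at Instance-Optimal Query Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A discovery agent that reads every model output, reuses its data and rewrites its hypotheses has no false discovery rate (FDR) guarantee. The guarantee can be restored by checking the agent's final list with fresh queries. We determine how many queries this takes, for every list. For claims that a behavior exceeds a baseline rate, the optimal cost is an explicit integral over the quantiles of the list's effect sizes. The upper and lower bounds agree up to a constant factor in the certified margin, with no logarithmic loss and no gap or smoothness assumption. The cost depends on neither the length of the list nor the number of hypotheses tried. For general hypotheses, we determine the cost to within one logarithm from the cost of classifying a single claim.

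## 1 Introduction

Madras et al. (2026) formalized *behavior discovery*, in which an agent queries a black-box model and reports behavior patterns under an FDR constraint. Their algorithm, DISCO, gets its guarantee by restricting the agent: hypotheses are fixed before they are queried, and the selector sees binned evidence. They close by asking whether data reuse and hypothesis modification can be allowed. They also find FDR expensive to measure, and spend 100 replication queries on each reported behavior.

Both issues lead to one question. *If the agent may do anything, how many fresh queries are needed to certify that few of its claims are false?*

A random sample of the list is the natural thing to inspect. However, the truth of a claim is never observed, and a claim with effect $\theta$ takes about $\theta^{-2}$ queries to resolve. A certifier must trade the number of claims it examines against the depth at which it examines them, at all effect sizes at once. Earlier work gives worst-case rates under a promised gap (Lee and Valiant, 2021) or a bounded density of effects (Giles and Haji-Ali, 2019). An unrestricted agent promises neither.

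This paper makes three contributions.

- We show that the optimal certifier multiplies $e$-values computed on randomly drawn claims (Theorem 1).
- Our main result gives the optimal cost for **every** distribution of effect sizes (Theorem 2). The lower bound holds for fully adaptive certifiers, even those designed for that distribution. A certifier that knows nothing about the distribution loses only logarithmic factors (Theorem 4), and nothing in the high-confidence limit (Theorem 1).
- We give bounds for general null hypotheses that are one logarithm apart (Theorem 3).

App. A discusses related work.

## 2 Certifying a List of Behaviors

**Notation.** The agent outputs a list of claims. A query about a claim selects one of finitely many options, such as a prompt generator, and returns one of finitely many outcomes, such as an autorater label. The *type* $\theta$ of a claim is the Markov kernel from options to outcomes. Types lie in a compact set $\Theta$, and the null types form a nonempty closed subset $\Theta_0$. Write $y(\theta)=\mathbf 1\{\theta\in\Theta_0\}$.

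The *profile* $G$ of a list is the distribution of the type of a uniformly random entry. The list's false discovery proportion (FDP) is $\rho(G)=G(\Theta_0)$. To cover lists of all lengths, we allow any probability measure on $\Theta$ as a profile.

**Assumption 1 (Memoryless sampling).** Given the type and the option, each fresh outcome is independent of the past.

**Definition 2.1 (Certifiers).** A *certifier* draws claims independently from $G$, queries the drawn claims in any adaptive order, and may stop and *pass* the list. Let $Q$ be its number of queries. It is $(\alpha,\delta)$-*sound* if $P_{G'}(\text{pass})\le\delta$ for every $G'$ with $\rho(G')\ge\alpha$.

In this model a certifier learns about a claim only by querying that claim. Our upper bounds remain valid when claims share information, but our lower bounds need not.

Throughout,
$$\rho=\rho(G)<\alpha\le\tfrac12,\qquad \eta=\alpha-\rho .$$
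We call $\eta$ the *margin*.

### 2.1 Motivating Certification

Run any agent, and release its list only if a sound certifier passes it. Condition on the list. Either its FDP is below $\alpha$, or it is released with probability at most $\delta$. The released set therefore satisfies
$$P(\mathrm{FDP}\ge\alpha)\le\delta,\qquad \mathrm{FDR}\le\max(\alpha,\delta).$$
This holds under arbitrary data reuse and hypothesis modification. Conversely, a rule that releases or withholds the whole list, with $\mathrm{FDR}\le\alpha$ for every profile, is $(\alpha/\delta,\delta)$-sound by Markov's inequality.

## 3 Using $e$-values to Certify a List

### 3.1 Background: Probes and Spot $e$-values

A *probe* is a procedure applied to one claim: a random choice among finitely many finite decision trees with real outputs. It makes $\tau$ queries, and its *cost* is $\mathbb E_G\tau$. A *spot $e$-value* is a probe with output $E>0$ such that $\mathbb E_{G'}E\le1$ whenever $\rho(G')\ge\alpha$.

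> **Algorithm 1: Spot checking**
> **Input:** a spot $e$-value and a level $\delta$.
> 1. Set $M\leftarrow1$.
> 2. While $M<1/\delta$, draw a claim, run the probe to obtain $E$, and set $M\leftarrow ME$.
> 3. Pass the list.

Define
$$T^*=T^*(G,\alpha)=\inf\left\{\frac{\mathbb E_G\tau}{\mathbb E_G\log E}:\ E\text{ a spot }e\text{-value with }\mathbb E_G\log E>0\right\}.$$

### 3.2 Spot Checking Is Optimal

Let $H$ denote binary entropy in nats.

**Theorem 1 (Reduction to one claim).**

(a) Every $(\alpha,\delta)$-sound certifier that passes $G$ with probability $p$ satisfies
$$\mathbb E_GQ\ge T^*\big(p\log(1/\delta)-H(p)\big).$$

(b) Algorithm 1 is sound. If $\mathbb E_G\log E>0$, it passes $G$ almost surely, and
$$\mathbb E_GQ\le\frac{\mathbb E_G\tau}{\mathbb E_G\log E}\,\log\frac{\max E}{\delta}.$$

(c) There are sound certifiers, not depending on $G$, with the following property. For every $G$ and $T>T^*(G,\alpha)$, they pass within $T\log(1/\delta)$ queries with probability tending to one as $\delta\to0$.

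It remains to compute $T^*$, which is an optimization over all adaptive experiments on one claim.

## 4 The Cost of Certifying a Given List

### 4.1 Defining the Complexity

A *rate claim* asserts that a behavior occurs more often than a baseline $p_0$. Each query returns a bit with mean $p_0+\theta$, and the null is $\theta\le0$.

**Assumption 2 (Nondegenerate rates).** For some $\zeta>0$, we have $p_0\in[\zeta,1-\zeta]$ and $\Theta=\{\theta:p_0+\theta\in[\zeta,1-\zeta]\}$.

Count the quantiles of the effects outward from zero:
$$b(s)=\inf\{x:G((0,x])\ge s\},\qquad a(s)=\inf\{x\ge0:G([-x,0])\ge s\},\qquad d(s)=a(s)+b(s).$$
Here $b$ is defined for $0<s\le1-\rho$, and $a,d$ are defined for $0<s\le\rho$. Deleting the mass $s$ nearest to zero on each side opens a gap of width $d(s)$.

For a resolution $d\in(0,1]$, let
$$\ell_d(\theta)=\left\lfloor\log_2\frac1{\max(|\theta|,d)}\right\rfloor,\qquad w_\ell=4^\ell\,G(\ell_d=\ell),\qquad \mathcal K(d)=\sum_\ell w_\ell\left(1+\log\frac{\sum_k w_k}{w_\ell}\right).$$
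Up to a constant, $\mathcal K(d)$ is the mean of $\max(|\theta|,d)^{-2}$, multiplied by one plus the gap entropy of Chen and Li (2016).

The *certification complexity* of $G$ is
$$\boxed{\ \Gamma(x)=\frac{\mathcal K(b(x))}{x}+\frac1{x^2}\left(\int_x^{\max(\rho,x)}\sqrt{\frac{\mathcal K(d(s))}{s}}\,ds\right)^{2}\ }$$
for $0<x\le1/2$, with $\Gamma(x)=0$ for $x>1/2$. The first term pays for ruling out extra nulls hidden among the weakest true claims. The second pays for counting the nulls that are present.

By Gibbs' inequality,
$$\mathcal K(d)=\min_q\int\phi_q(\ell_d(\theta))\,dG(\theta),\qquad \phi_q(\ell)=4^\ell\big(1+\log(1/q_\ell)\big),\tag{1}$$
where $q$ ranges over sub-probability vectors.

When $\ell_d(0)$ increases by one, the top weight splits in two and one part is multiplied by four. Neither operation decreases $\mathcal K$. Thus $\mathcal K\ge1$ is nonincreasing in $d$, and $x\Gamma(x)$ is nonincreasing in $x$.

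### 4.2 Proving That $\Gamma$ Is the Cost

A *test* is a probe whose output $D\in\{0,1\}$ is a guess of $y(\theta)$. Its *error* is $P_G(D\ne y)$. It is *safe* if $P_\theta(D=1)\ge1/2$ for every $\theta\in\Theta_0$. We sketch the argument before stating the results.

**Step 1.** Tests with geometrically decreasing errors can be telescoped into a spot $e$-value. Conversely, every spot $e$-value yields a nearly unbiased estimator of $y(\theta)$, with a bound on variance times cost.

**Step 2.** For rate claims, a test with error of order $s$ can have its error halved at additional cost $O(\mathcal K(d(s)))$. We ask the data to confirm the old answer, and reverse the answer if confirmation takes too long. This gives the upper bound.

**Step 3.** The estimator from Step 1 must separate null from true claims at every quantile. The main difficulty is to show that these costs add, since one query might help at many scales. A fourth-moment change of measure lets us divide the estimator's queries among the scales with only constant overlap.

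#### 4.2.1 Theorem statements

The symbol $\lesssim$ hides universal constants, or constants depending only on $\zeta$ in statements about rate claims.

**Theorem 2 (Instance-optimal cost for rate claims).** There is a constant $A=A(\zeta)$ such that, for every profile $G$ and every $\alpha\in(\rho,1/2]$,
$$\Gamma(A\eta)\le T^*(G,\alpha)\le\Gamma(\eta/A).$$
Moreover, for every $\delta\le1/16$:

- some sound certifier passes $G$ almost surely with $\mathbb E_GQ\le\Gamma(\eta/A)\log(2/\delta)$;
- every sound certifier that passes $G$ with probability at least $1/2$ has $\mathbb E_GQ\ge\frac14\Gamma(A\eta)\log(1/\delta)$.

Inverting $\Gamma$ therefore gives the smallest margin that a given budget can certify, up to a constant factor.

For general hypotheses, let $C(s)$ be the infimum cost of a test with error at most $s$. Define $C_{\rm safe}(s)$ in the same way using safe tests. Note that $C(s)=0$ for $s\ge\rho$.

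**Theorem 3 (General hypotheses).** For every $\Theta$, $\Theta_0$ and $G$ as in Sec. 2,
$$\frac{C_{\rm safe}(60\eta)}\eta+\frac1{\eta^2}\int_{12\eta}^\infty C(s)\,ds\ \lesssim\ T^*\ \lesssim\ \frac{C_{\rm safe}(\eta/8)}\eta+\frac1{\eta^2}\left(\int_{\eta/8}^1\sqrt{\frac{C(s)}s}\,ds\right)^2.$$
The squared integral is at most $\log(8/\eta)\int_{\eta/8}^1C(s)\,ds$.

The certifier in Theorem 2 is sound for all lists, but it is tuned to $G$. Theorem 1(c) removes the tuning asymptotically. The next result removes it at fixed $\delta$.

**Theorem 4 (Unknown profile).** For rate claims, there is a sound certifier depending only on $(p_0,\alpha,\delta)$ with the following property. For every $G$ with $\rho<\alpha$, put $\Gamma=\Gamma(\eta/4)$ and $L=\log(\Gamma\log(4/\delta))$. With probability at least $1-\delta$, it passes after
$$Q\lesssim\Gamma L^2\big(L+\log(1/\delta)\big)$$
queries.

The proofs are in Apps. B–F.

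## 5 Examples

Evaluating $\Gamma$ gives the following orders for small $\eta$, with $p_0=1/2$ and $\zeta=1/4$. In the third and fourth rows, $G$ is fixed and $\rho>0$.

| True effects | Null effects | Order of $T^*$ |
|---|---|---|
| in $[\Delta,2\Delta]$ | in $[-\Delta,0]$ | $\alpha/(\eta^2\Delta^2)$ |
| in $[\Delta,2\Delta]$ | at most $-1/8$ | $1/(\eta\Delta^2)+\rho/\eta^2$ |
| $G((0,x])\asymp x^\beta$ | exactly $0$ | $\eta^{-1-2/\beta}$ if $\beta<2$; $\eta^{-2}\log^2(1/\eta)$ if $\beta=2$; $\eta^{-2}$ if $\beta>2$ |
| $G((0,x])\asymp x^\beta$ | $G([-x,0])\asymp x^\beta$ | $\eta^{-2/\beta}$ if $\beta<1$; $\eta^{-2}\log^2(1/\eta)$ if $\beta=1$; $\eta^{-2}$ if $\beta>1$ |
| $2^{-\ell}$ with mass $\propto4^{-\ell}$, $2\le\ell\le n$ | none | $n\log n/\eta$, when $\eta\ll4^{-n}$ |

The first row has the order found by Lee and Valiant (2021), but soundness here needs no promise about the gap. The case $\beta=1$ of the fourth row has the order of the upper bound of Giles and Haji-Ali (2019).

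The third row is the usual model with a point null. With uniformly distributed true effects it costs $\eta^{-3}$, so nulls on the boundary are polynomially more expensive than nulls spread below it. The last row shows that the entropy factor in $\mathcal K$ is necessary.

## 6 Conclusion

We determined, profile by profile, the cost of certifying the output of an unrestricted discovery agent. Replicating every claim has a cost that grows with the list, whereas the optimal cost does not.

The result has three limitations. The constants are large, so the gain concerns long lists. A certificate describes the list as a whole and does not identify its false entries. Finally, the lower bound does not cover certifiers that exploit overlap between claims. It also remains to determine how much of the logarithmic loss in Theorem 4 is necessary.

## A Related Work

**Sequential multiple testing.** Bandit FDR procedures collect evidence on each reported hypothesis (Jamieson and Jain, 2018; Xu et al., 2021; Lin et al., 2026; Madras et al., 2026). Inspecting a random sample instead is the classical idea of acceptance sampling. Our contribution is its optimal cost when inspection is noisy.

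**Populations of coins.** The closest work is Lee and Valiant (2021). Given a promised gap $\Delta$, they show that estimating a fraction $\rho$ to accuracy $\eta$ takes $\Theta(\rho\eta^{-2}\Delta^{-2}\log(1/\delta))$ flips in the worst case. When both conditional bias distributions are known, they also obtain an optimal estimator from a linear program. Theorem 2 gives a closed formula for every profile, while requiring soundness against all other profiles.

Brennan et al. (2020) conservatively estimate the fraction of non-nulls from nonadaptive data. Giles and Haji-Ali (2019) and Wang et al. (2022) study related adaptive estimation problems under density assumptions.

**Sources of the techniques.** Theorem 1 combines the duality behind Chernoff (1959) and Grünwald et al. (2024) with Lee and Valiant's decomposition into single coins. Lemma 5 uses randomized multilevel estimation (Giles, 2008; Rhee and Glynn, 2015). Lemma 7 uses the mixture martingales of Robbins (1970).

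Lemma 8 adapts the sign-testing argument of Chen and Li (2015). Their gap-entropy conjecture for best-arm identification was resolved recently (see Aronow et al., 2026). Stating instance optimality with a constant change in accuracy follows Valiant and Valiant (2017).

## B Proof of Theorem 1

We use the data-processing bound
$$\mathrm{KL}(P\|P')\ge P(B)\log\frac1{P'(B)}-H(P(B)),\tag{2}$$
which holds for every event $B$.

**Step 1: A least favorable profile.** Part (a) is trivial if $T^*=0$, so let $\kappa=1/T^*<\infty$. The set $\mathcal A=\{G':\rho(G')\ge\alpha\}$ is convex and weakly compact. For a probe with output $g>0$, put
$$\Phi(g,G')=\mathbb E_G\log g+1-\mathbb E_{G'}g-\kappa\,\mathbb E_G\tau .$$
This is continuous and affine in $G'$, and affine under mixtures of probes.

Suppose that every $G'\in\mathcal A$ has a probe with $\Phi>0$. By compactness, finitely many probes suffice. By the minimax theorem, some mixture $g$ of them has $\Phi(g,G')>0$ on all of $\mathcal A$. With $Z=\max_{\mathcal A}\mathbb E_{G'}g$, the spot $e$-value $E=g/Z$ then satisfies
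$$\mathbb E_G\log E>\kappa\,\mathbb E_G\tau+Z-1-\log Z\ge\kappa\,\mathbb E_G\tau .$$
This contradicts the definition of $T^*$.

Hence some $G'\in\mathcal A$ has $\Phi(g,G')\le0$ for all probes. Optimizing over the outputs of a fixed tree gives, for the transcript of every finite decision tree,
$$\mathrm{KL}(P_G\|P_{G'})\le\kappa\,\mathbb E_G\tau .\tag{3}$$

**Step 2: Many claims.** Truncate the certifier after $t$ queries, and number the claims in order of first query. Let $\omega_i$ be the transcript of claim $i$. The likelihood ratio of the whole transcript is $\prod_iP_G(\omega_i)/P_{G'}(\omega_i)$.

Fix $i$. Condition on the certifier's seed and on the types and response sequences of all other claims. Claim $i$ still has law $G$, and it is now handled by a fixed finite tree. Applying (3) and summing over $i$ bounds the total divergence by $\kappa\,\mathbb E_GQ$. Apply (2) to the event of passing within $t$ queries, and let $t\to\infty$. This proves (a).

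**Step 3: Achievability.** Under $G'\in\mathcal A$, the product $M$ is a nonnegative supermartingale, so Ville's inequality gives soundness. Under $G$, $\log M$ is a random walk with bounded steps and positive drift, and it stops below $\log(\max E/\delta)$. Wald's identity, applied to this walk and to the query count, gives (b).

For (c), enumerate the spot $e$-values that have rational weights and outputs and that query with positive probability. Their infimum ratio is still $T^*$, since any spot $e$-value can be approximated and then rescaled slightly.

Use a pilot to estimate $\mathbb E_G\log E$ and $\mathbb E_G\tau$ for the first $k$ candidates, all within $1/k$ with probability $1-1/k$. Call the estimates $\hat\mu$ and $\hat\tau$. Run Algorithm 1 on fresh draws with the candidate that maximizes $(\hat\mu-1/k)/(\hat\tau+1/k)$. This is sound, and the selected candidate's ratio tends to $T^*$ in probability as $k\to\infty$.

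Let $k=k(\delta)\to\infty$ so slowly that the pilot costs $o(\log(1/\delta))$. Require also that $|\log E|$, $\tau$ and $1/P(\tau\ge1)$ be at most $\log\log(1/\delta)$ for these candidates. Neither condition depends on $G$. Chebyshev's inequality for $\log M$ and for the query count gives (c). ∎

## C From Tests to $e$-values and Back

### C.1 Two Conversions

**Lemma 5.** Let $\epsilon_j=2^j\eta/8$, and let $J\ge1$ be the least index with $\epsilon_J\ge\rho$. For $0\le j<J$, let $D_j$ be a test with error at most $\epsilon_j$ and cost at most $c_j>0$. Suppose $D_0$ is safe. Then there is a spot $e$-value $E\le2$ with $\mathbb E_G\log E>0$ and
$$\frac{\mathbb E_G\tau}{\mathbb E_G\log E}\lesssim\frac1{\eta^2}\Big(\sum_{j<J}\sqrt{\epsilon_jc_j}\Big)^2 .$$

*Proof.* Run $D_0$ twice on one claim, obtaining $D_0$ and $D_0'$, and put $F=D_0+2(1-D_0)D_0'$. With $p=P_\theta(D_0=1)$, we have $\mathbb E_\theta F=p(3-2p)$. This is at least one when $p\ge1/2$, so $\mathbb E_\theta F\ge y(\theta)$ for all $\theta$. If both runs are correct, then $F=y$. Hence $\mathbb E_GF\le\rho+4\epsilon_0=\alpha-\eta/2$.

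Set $D_J\equiv0$ and $c_J=0$. Let $\xi_1=F-D_1$ and $\xi_j=D_{j-1}-D_j$ for $2\le j\le J$, with all runs on the same claim. Then $|\xi_j|\le2$, $\mathbb E_G\xi_j^2\le8\epsilon_j$, and $\xi_j$ costs at most $k_j=2c_{j-1}+c_j$. Put
$$\Sigma=\sum_{j=1}^J\sqrt{\epsilon_jk_j}\le3\sum_{j<J}\sqrt{\epsilon_jc_j},\qquad \beta_j=\frac{\eta}{64\Sigma}\sqrt{\frac{k_j}{\epsilon_j}}\le\frac{\eta}{64\epsilon_j}\le\frac1{16}.$$

Choose $0<\lambda\le\eta/16$ with $\sum_j\lambda/\beta_j\le1$. With probability $\lambda/\beta_j$, output $E=1+\lambda\alpha-\beta_j\xi_j$. With the remaining probability, output $1+\lambda\alpha$ without querying. Then
$$\mathbb E_\theta E=1+\lambda(\alpha-\mathbb E_\theta F)\le1+\lambda(\alpha-y(\theta)),$$
so $E$ is a spot $e$-value. Since $|E-1|\le1/2$,
$$\mathbb E_G\log E\ge\mathbb E_G(E-1)-\mathbb E_G(E-1)^2\ge\frac{\lambda\eta}2-2\lambda^2-16\lambda\sum_j\beta_j\epsilon_j\ge\frac{\lambda\eta}8 .$$
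The cost is at most $\lambda\sum_jk_j/\beta_j=64\lambda\Sigma^2/\eta$. ∎

**Lemma 6.** Let $E$ be a spot $e$-value with $\mathbb E_G\log E>0$ and cost $\bar c=T\,\mathbb E_G\log E$. The same queries give an output $W$, with mean $m(\theta)=\mathbb E_\theta W$, such that:

1. $m(\theta)\ge y(\theta)$ for all $\theta$;
2. $G(\theta\notin\Theta_0,\ m(\theta)>1/4)\le12\eta$;
3. $V=\mathbb E_G(W-\alpha)^2$ satisfies $V\bar c\le4\eta^2T$.

There is also a safe test with error at most $60\eta$ and cost at most $258\eta T$.

*Proof.* Let $u=\max_\Theta\mathbb E_\theta E$, $v=\max_{\Theta_0}\mathbb E_\theta E$ and $\lambda=u-v$. Validity of $E$ gives $v\le1$ and $\alpha v+(1-\alpha)u\le1$. Jensen's inequality gives $u\ge\mathbb E_GE>1$. Thus $0<\lambda\le2$ and
$$\mathbb E_\theta E\le1+\lambda(\alpha-y(\theta)).\tag{4}$$

Let $\psi(x)=x-1-\log x\ge0$. By (4), $\mathbb E_G\log E+\mathbb E_G\psi(E)\le\lambda\eta$. Hence $\mathbb E_G\psi(E)\le\lambda\eta$ and $\bar c\le\lambda\eta T$. We use the elementary inequalities
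$$(x-2)_+\le2\psi(x),\qquad(\min(x,2)-1)^2\le4\psi(x).\tag{5}$$

Put $E'=\min(E,2)$ and $W=\alpha+(1-E')/\lambda$. Item 1 follows from (4). By (5), $\mathbb E_GW\le\alpha+2\eta$, so $\int(m-y)\,dG\le3\eta$. Markov's inequality gives item 2. Again by (5), $V\le4\eta/\lambda$, which gives item 3.

For the test, run $n=\lceil256/\lambda\rceil$ copies on one claim. Answer $0$ exactly when $\sum_i\log E_i'\ge-n\lambda/4$. The cost is $n\bar c\le258\eta T$. Under a null, $\mathbb E_\theta E'\le1-\lambda/2$, so the answer is $0$ with probability at most $\exp(-n\lambda/4)<1/2$. The test is therefore safe.

Let $\bar W$ and $\bar\psi$ be the averages of $W_i$ and $\psi(E_i')$. The answer is $0$ exactly when $\bar W+\bar\psi/\lambda\le\alpha+1/4$. It is thus correct outside the following three events:

- $|\bar W-m(\theta)|>1/16$, which has probability at most $256V/n\le4\eta$;
- $\theta\notin\Theta_0$ and $m(\theta)>1/16$, which has probability at most $48\eta$;
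- $\bar\psi/\lambda>1/8$, which has probability at most $8\eta$. ∎

### C.2 Proof of Theorem 3

The upper bound follows from Lemma 5, because $\sqrt{\epsilon_jC(\epsilon_j)}\lesssim\int_{\epsilon_{j-1}}^{\epsilon_j}\sqrt{C(s)/s}\,ds$. The last sentence of the theorem is Cauchy–Schwarz. The first term of the lower bound follows from the safe test in Lemma 6.

For the second term we need a quantitative form of the theorem of Hsu and Robbins (1947). If $S_n$ is a sum of i.i.d. centered variables $X_i$ with variance $\sigma^2$, then
$$P(|S_n|\ge n)\le nP(|X_1|>n/3)+\min(1,9\sigma^2/n)^2 .$$
Indeed, if no step exceeds $n/3$, the walk must make two successive excursions of size $n/3$. Kolmogorov's maximal inequality bounds the probability of each. Summing over $n$ gives $\sum_nP(|S_n|\ge n)\le27\sigma^2$.

Take $W$ from Lemma 6, and let $\bar W_n$ be the average of $n$ runs on one claim. The numbers $r_n=P_G(|\bar W_n-m(\theta)|\ge1/4)$ satisfy $\sum_nr_n\le432V$. The test $\mathbf 1\{\bar W_n>1/2\}$ has cost $n\bar c$ and error at most $12\eta+r_n$. Therefore
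$$C(12\eta+t)\le\bar c\,\big(1+\#\{n:r_n>t\}\big).$$
Item 1 of Lemma 6 gives $V\ge\rho/4$. Integrating over $0<t<\rho$,
$$\int_{12\eta}^\infty C(s)\,ds\le\bar c\,(\rho+432V)\le436V\bar c\lesssim\eta^2T .$$
Take the infimum over spot $e$-values. ∎

## D Proof of Theorem 2: Upper Bound

**Lemma 7.** Fix $d\in(0,1]$, $z\in\Theta$ and $r\in\{-1,1\}$, and let $q$ attain (1). There is a stopping time $\nu$ such that:

1. if $r(\theta-z)\le0$, then $P_\theta(\nu<\infty)\le1/4$;
2. if $r(\theta-z)\ge\frac12\max(|\theta|,d)$, then $\mathbb E_\theta\nu\le20\,\phi_q(\ell_d(\theta))$.

*Proof.* Let $Y_t$ be the observed bits and $S_n=r\sum_{t\le n}(Y_t-p_0-z)$. Let $\nu$ be the first time that
$$\sum_\ell q_\ell\exp\big(2^{-\ell}S_n-n4^{-\ell}/8\big)\ge4 .$$
In case 1 this sum is a supermartingale by Hoeffding's lemma, and Ville's inequality applies.

In case 2, the exponent with $\ell=\ell_d(\theta)$ has drift at least $4^{-\ell}/8$ and steps at most one. Wald's identity gives $\mathbb E_\theta\nu\le8\cdot4^\ell(1+\log(4/q_\ell))$. ∎

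For all integers $j$, let $\epsilon_j=2^j\eta/8$ and $s_j=\epsilon_j/6$.

**Step 1: Halving the error.** We construct tests $D_j$ with error at most $\epsilon_j$, by downward induction to $j=-1$. If $\epsilon_j\ge\rho$, take $D_j\equiv0$.

Otherwise, write $s=s_j$, $a=a(s)$, $b=b(s)$, $d=a+b$ and $z=(b-a)/2$. Call $\theta$ *exceptional* if it lies in $(-a,0]\cup(0,b)$. These types have mass at most $2s$.

Any other type is non-null exactly when $\theta>z$. It satisfies both $|\theta-z|\ge d/2$ and $|\theta-z|\ge|\theta|-d/2$. Hence $|\theta-z|\ge\frac12\max(|\theta|,d)$.

Run $D_{j+1}$. Then run Lemma 7 on fresh queries, with $r=1$ if the answer was $0$ and $r=-1$ otherwise. Keep the answer if $\nu\le N=\lceil20\mathcal K(d)/s\rceil$. Otherwise stop at $N$ and reverse it.

On nonexceptional types, a wrong answer survives with probability at most $1/4$. By Markov's inequality, the total probability that a correct answer on such a type is reversed is at most $20\mathcal K(d)/N\le s$. The new error is thus at most
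$$2s+\epsilon_{j+1}/4+s=\epsilon_j .$$
The additional cost is at most $20\mathcal K(d)+(2s+\epsilon_{j+1})N\lesssim\mathcal K(d(s_j))$.

**Step 2: Making the last test safe.** Run $D_{-1}$, and keep an answer of $1$. After an answer of $0$, run Lemma 7 with $z=0$, $r=1$ and $d=b(s_0)$. Keep that answer only if $\nu\le\lceil20\mathcal K(d)/s_0\rceil$.

This test is safe by item 1 of Lemma 7. Its error is at most $\epsilon_{-1}+2s_0\le\epsilon_0$. As in Step 1, its additional cost is $\lesssim\mathcal K(b(s_0))$. Use it in place of $D_0$.

**Step 3: Combination.** Each test costs at most the sum of the additional costs incurred in building it. Subadditivity of the square root and a geometric sum give
$$\sum_{0\le j<J}\sqrt{\epsilon_jc_j}\ \lesssim\ \sqrt{\eta\,\mathcal K(b(s_0))}+\sum_{i\ge-1:\ \epsilon_i<\rho}\sqrt{s_i\,\mathcal K(d(s_i))}\ \lesssim\ \eta\sqrt{\Gamma(\eta/192)} .$$
The last inequality compares term $i$ with the integral over $[s_{i-1},s_i]$, and uses $s_{-2}=\eta/192$.

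Lemma 5 now gives a spot $e$-value $E\le2$ with ratio $\lesssim\Gamma(\eta/192)$. Since $x\Gamma(x)$ is nonincreasing, this ratio is at most $\Gamma(\eta/A)$ for large enough $A$. Theorem 1(b) gives the bound on $\mathbb E_GQ$. ∎

## E Proof of Theorem 2: Lower Bound

For the transcript of any probe, the chain rule gives
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le\zeta^{-2}(\theta-\theta')^2\,\mathbb E_\theta\tau .\tag{6}$$

### E.1 Two Inequalities for a Single Claim

The first inequality says that a test which separates two small effects must also spend queries on every larger effect.

**Lemma 8.** Suppose a test satisfies $|P_{\theta_1}(D=1)-P_{\theta_2}(D=1)|\ge1/4$, where $|\theta_1|,|\theta_2|\le d\le1$. Then there is a sub-probability vector $q$ such that $\phi_q(\ell_d(\theta))\lesssim\mathbb E_\theta\tau$ for all $\theta\in\Theta$.

*Proof.* Let $\ell=\ell_d(\theta)$, $h=\zeta^2/2048$ and $n=\lfloor h4^\ell\rfloor$. By (6) and Pinsker's inequality, the laws of the first $n$ bits under $\theta$ and under either $\theta_i$ are within $1/32$ in total variation. Splitting $\{D=1\}$ according to whether $\tau\le n$ gives
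$$\tfrac14\le\tfrac3{32}+P_\theta(\tau>n).$$
So $P_\theta(\tau>h4^\ell)\ge1/8$.

For each level that occurs in $\Theta$, define
$$x_\ell=\inf\{4^{-\ell}\mathbb E_\theta\tau:\ell_d(\theta)=\ell\}\ge h/8 .$$
Choose $\theta$ at that level with $\mathbb E_\theta\tau\le2x_\ell4^\ell$. By Markov's inequality, the event
$$B_\ell=\{h4^\ell<\tau\le32x_\ell4^\ell\}$$
has $P_\theta(B_\ell)\ge1/16$. Also $\mathrm{KL}(P_\theta\|P_0)\le2x_\ell/\zeta^2$. By (2), $P_0(B_\ell)\ge\exp(-h_1x_\ell)$ for a constant $h_1$.

On every path,
$$\sum_\ell\frac{\mathbf 1_{B_\ell}}{x_\ell}\le\sum_{\ell:\ h4^\ell<\tau}\frac{32\cdot4^\ell}\tau\le\frac{43}h .$$
Taking expectations under $P_0$ gives $\sum_\ell\exp(-(h_1+1)x_\ell)\le43/h$. Since $x_\ell\ge h/8$, the numbers $q_\ell=\exp(-h_2x_\ell)$ sum to at most one for a large constant $h_2$. Finally, $\phi_q(\ell)=4^\ell(1+h_2x_\ell)\lesssim4^\ell x_\ell$. ∎

In the second inequality, the square on $\min(1,d^2\tau)$ is what will make the scales summable.

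**Lemma 9.** If a probe has output $Z$, and $|\theta|,|\theta'|\le d\le1$, then
$$|\mathbb E_{\theta'}Z-\mathbb E_\theta Z|\ \lesssim\ d\sqrt{\mathbb E_\theta Z^2\cdot\mathbb E_\theta\tau}+\sqrt{\mathbb E_{\theta'}Z^2\cdot\mathbb E_\theta\big[\min(1,d^2\tau)^2\big]} .$$

*Proof.* Let $L_n$ be the likelihood ratio of $\theta'$ to $\theta$ after $n$ bits. The difference of means is $\mathbb E_\theta[Z(L_\tau-1)]$. By (5) and (6),
$$\mathbb E_\theta[(L_\tau-1)^2;L_\tau\le2]\le4\,\mathbb E_\theta\psi(L_\tau)=4\,\mathrm{KL}(P_\theta\|P_{\theta'})\lesssim d^2\,\mathbb E_\theta\tau .$$
Cauchy–Schwarz bounds the contribution of $\{L_\tau\le2\}$ by the first term.

The remaining contribution is at most
$$\mathbb E_{\theta'}[|Z|;L_\tau>2]\le\sqrt{\mathbb E_{\theta'}Z^2\cdot P_{\theta'}(\nu\le\tau)},$$
where $\nu$ is the first time that $L_n>2$. Since $L_\nu\le2/\zeta$, we have $P_{\theta'}(\nu\le\tau)\le(2/\zeta)P_\theta(\nu\le\tau)$.

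Let $\tau'=\min(\tau,\nu,\lfloor d^{-2}\rfloor)$. Up to $\tau'$, the $P_\theta$-martingale $L_n$ has steps of size at most $4d/\zeta$. Burkholder's (1973) inequality states that $\mathbb EM_n^4\lesssim\mathbb E(\sum_{t\le n}(M_t-M_{t-1})^2)^2$ for a martingale with $M_0=0$. It gives $\mathbb E_\theta(L_{\tau'}-1)^4\lesssim\mathbb E_\theta(d^2\tau')^2$. Hence
$$P_\theta(\nu\le\tau)\le P_\theta(\tau>d^{-2})+\mathbb E_\theta(L_{\tau'}-1)^4\lesssim\mathbb E_\theta\big[\min(1,d^2\tau)^2\big].\qquad∎$$

### E.2 Adding the Scales

Fix a spot $e$-value with ratio $T$, and take $W,m,V,\bar c$ from Lemma 6. We prove $\Gamma(240\eta)\lesssim T$. We may assume $240\eta\le1/2$.

**Step 1: The first term.** The safe test of Lemma 6 has error at most $60\eta$, and $(0,b(240\eta)]$ has mass at least $240\eta$. So some $\theta_1$ in that interval has $P_{\theta_1}(D=1)\le1/4$. Safety gives $P_0(D=1)\ge1/2$. Lemma 8 and (1) yield
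$$\mathcal K(b(240\eta))\lesssim\eta T .\tag{7}$$
If $\rho\le240\eta$, this already gives $\Gamma(240\eta)\lesssim T$. So assume $\rho>240\eta$.

**Step 2: A pair of types at each quantile.** Write $\sigma^2(\theta)=\mathbb E_\theta(W-\alpha)^2$ and $c(\theta)=\mathbb E_\theta\tau$. Their integrals against $G$ are $V$ and $\bar c$.

In this subsection let $s_j=2^{-j}\rho$ and $d_j=d(s_j)$ for $0\le j\le J$, where $120\eta\le s_J<240\eta$. Define
$$V_j=\int_{s_j/2}^{s_j}\big[\sigma^2(b(u))+\sigma^2(-a(u))\big]du,\qquad v_j=4V_j/s_j .$$
The maps $b$ and $-a$ carry Lebesgue measure to the non-null and null parts of $G$. Therefore $\sum_jV_j\le V$.

The set of $u$ with $m(b(u))>1/4$ has measure at most $12\eta\le s_j/4$. So some $u\in(s_j/2,s_j]$ gives types $\theta_j^+=b(u)$ and $\theta_j^-=-a(u)$ with
$$|\theta_j^\pm|\le d_j,\qquad m(\theta_j^+)\le\tfrac14,\qquad m(\theta_j^-)\ge1,\qquad\sigma^2(\theta_j^\pm)\le v_j .\tag{8}$$
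In particular, $v_j\ge(1-\alpha)^2\ge1/4$.

Average $\lceil64v_j\rceil$ runs of $W$ on one claim and threshold at $5/8$. By Chebyshev's inequality, this test separates $\theta_j^+$ from $\theta_j^-$ as Lemma 8 requires. We obtain sub-probability vectors $q^{(j)}$ with
$$\phi_{q^{(j)}}(\ell_{d_j}(\theta))\lesssim v_j\,c(\theta)\quad\text{for all }\theta .\tag{9}$$

**Step 3: Effects larger than the resolution.** Put $d_{-1}=1$, and define
$$I_k=\{d_k<|\theta|\le d_{k-1}\},\qquad\bar c_k=\int_{I_k}c\,dG,\qquad\mu_j=G([-d_j,d_j])\ge s_j .$$
The sets $I_k$ are disjoint, so $\sum_k\bar c_k\le\bar c$. For $k\le j$, the levels $\ell_{d_j}$ and $\ell_{d_k}$ agree on $I_k$.

In (1), use the vector $\sum_{k\le j}2^{k-j-2}q^{(k)}$, with additional mass $1/2$ on level $\ell_{d_j}(0)$. By (9),
$$\mathcal K(d_j)\lesssim\frac{\mu_j}{d_j^2}+\sum_{k\le j}(j-k+1)\,v_k\bar c_k .$$
Multiply by $s_j$, take square roots and sum over $j$. We have $s_jv_k=4\cdot2^{k-j}V_k$, and $\sum_k\sqrt{V_k\bar c_k}\le\sqrt{V\bar c}$. Hence
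$$\sum_j\sqrt{s_j\mathcal K(d_j)}\ \lesssim\ \sum_j\frac{\sqrt{s_j\mu_j}}{d_j}+\sqrt{V\bar c}.\tag{10}$$

**Step 4: Effects smaller than the resolution.** Let $\mathcal J$ contain the first index $j$ for each value of $\ell_{d_j}(0)$. Among indices with the same value, $d_j$ varies by at most a factor of two, $\mu_j$ is nonincreasing, and $s_j$ halves. So restricting the sum on the right of (10) to $\mathcal J$ loses only a constant factor.

Define
$$g(\theta)=\sigma(\theta)\sqrt{c(\theta)},\qquad t_j(\theta)=\mathbb E_\theta\min(d_j^{-2},d_j^2\tau^2),\qquad\bar t_j=\int t_j\,dG .$$
The numbers $d_j$, $j\in\mathcal J$, lie in distinct dyadic intervals. Hence $\sum_{j\in\mathcal J}\min(d_j^{-2},d_j^2\tau^2)\lesssim\tau$ on every path, and $\sum_{j\in\mathcal J}\bar t_j\lesssim\bar c$.

Let $|\theta|\le d_j$. By (8), $m(\theta)$ differs by at least $3/8$ from $m(\theta')$ for some $\theta'\in\{\theta_j^+,\theta_j^-\}$. Lemma 9 with $Z=W-\alpha$ gives
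$$1\lesssim d_j\,g(\theta)+d_j\sqrt{v_jt_j(\theta)} .$$
So one of these two terms is at least a constant $h>0$. Integrating over $[-d_j,d_j]$,
$$\mu_j\le G(g\ge h/d_j)+h^{-2}d_j^2v_j\bar t_j .$$

If the first term is at least $\mu_j/2$, then $\sqrt{s_j\mu_j}\le\mu_j\le2G(g\ge h/d_j)$. Otherwise $\sqrt{s_j\mu_j}/d_j\lesssim\sqrt{V_j\bar t_j}$. Therefore
$$\sum_{j\in\mathcal J}\frac{\sqrt{s_j\mu_j}}{d_j}\lesssim\int\sum_{j\in\mathcal J}\frac{\mathbf 1\{g\ge h/d_j\}}{d_j}\,dG+\sum_{j\in\mathcal J}\sqrt{V_j\bar t_j}\lesssim\int g\,dG+\sqrt{V\bar c}\le2\sqrt{V\bar c}.\tag{11}$$
Here we summed a geometric series and applied Cauchy–Schwarz twice.

**Step 5: Combination.** By monotonicity of $\mathcal K$, (10), (11) and item 3 of Lemma 6,
$$\int_{240\eta}^\rho\sqrt{\frac{\mathcal K(d(s))}s}\,ds\lesssim\sum_j\sqrt{s_j\mathcal K(d_j)}\lesssim\sqrt{V\bar c}\le2\eta\sqrt T .$$
Together with (7), this gives $\Gamma(240\eta)\lesssim T$. Take the infimum over spot $e$-values. Since $x\Gamma(x)$ is nonincreasing, $\Gamma(A\eta)\le T^*$ for large enough $A$.

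Finally, $p\log(1/\delta)-H(p)\ge\frac14\log(1/\delta)$ when $p\ge1/2$ and $\delta\le1/16$. Theorem 1(a) completes the proof. ∎

## F Proof of Theorem 4

**Step 1: Tests.** The certifier works in rounds $k=1,2,\dots$. For a fresh claim, let $S_n=\sum_{t\le n}(Y_t-p_0)$. In round $k$, the probe at level $\ell\in\{0,\dots,k\}$ stops when $|S_n|\ge2\sqrt{kn}$ or $n=64k4^\ell$.

For $i\in\{0,1\}$, the test $D_{\ell,i}$ answers $0$ after an upward exit, $1$ after a downward exit, and $i$ otherwise. One run at level $\ell$ determines all tests at levels up to $\ell$. We also include the constant test $0$.

By Hoeffding's inequality and a union bound, with probability at least $1-4^{-k}$ we have $|S_n-n\theta|<2\sqrt{kn}$ for all $n\le64k4^k$. On that event any exit has the correct sign, and the probe stops by time $\lceil16k/\theta^2\rceil$. In particular, every profile $G'$ satisfies
$$\rho(G')\le\mathbb E_{G'}D_{\ell,1}+4^{-k}.\tag{12}$$

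**Step 2: The certifier.** In round $k$, spend $2^k$ queries at each level, running its probe on successive fresh claims. For each ordered pair $(D,D')$ of tests determined by that probe, estimate $p=P(D=1,D'=0)$ by its frequency $\hat p$ in the $n$ completed runs. Use the confidence interval
$$|\sqrt{\hat p}-\sqrt p|\le\sqrt{\Lambda/n},\qquad\Lambda=\log(1/\delta)+8k .$$

The Bernoulli divergence of $x$ from $p$ is at least $(\sqrt x-\sqrt p)^2$. So by Chernoff's bound, the interval fails for a fixed $n$ with probability at most $2\exp(-\Lambda)$. A union bound over levels, pairs and $n\le2^k$ bounds the probability of any failure in round $k$ by $2^{-k}\delta$.

These intervals give upper confidence limits for each $\mathbb E(D-D')$. Consider chains $D_0,\dots,D_J$ of nonincreasing levels, with $D_0=D_{\ell,1}$ for some $\ell$ and $D_J\equiv0$. Pass if, for some chain, the limits for $\mathbb E(D_j-D_{j+1})$ sum to less than $\alpha-4^{-k}$. By (12), this certifier is sound.

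**Step 3: Cost.** Let $s_j=2^j\eta/4$, and let $J\ge1$ be the least index with $s_J\ge\rho$. Put $d_0=b(s_0)$, and $d_j=d(s_j)$ for $1\le j<J$. Write $\mathcal K_j=\mathcal K(d_j)$ and $\ell_j=\lfloor\log_2(2/d_j)\rfloor$. The definitions of $\mathcal K$ and $\Gamma$ give
$$4^{\ell_j}\lesssim\mathcal K_j/s_j\le\Gamma,\qquad\sum_{j<J}\sqrt{s_j\mathcal K_j}\lesssim\eta\sqrt\Gamma,\qquad\Gamma\ge4/\eta .\tag{13}$$

Take the first $k$ with $2^k\ge A'k\Lambda\Gamma$, where $A'$ is a large constant. Then $\ell_j\le k$ and $4^{-k}\le\eta/16$.

Let $D_j=D_{\ell_j,i}$, with $i=1$ if $j=0$ or $b(s_j)\ge a(s_j)$, and $i=0$ otherwise. On the event of Step 1, a claim without an exit has $|\theta|<d_j/2$. So $D_j$ has error at most $s_j+4^{-k}$ and cost $\lesssim k\mathcal K_j$.

By (13), each run makes $O(k\Gamma)$ queries. Chernoff's bound shows that level $\ell_j$ completes $n_j\gtrsim2^k/(k\mathcal K_j)$ runs, except with probability $\exp(-\Lambda)$. When this holds at all these levels and the intervals hold, the limits along the chain exceed their targets by a total of order
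$$\sum_{j<J}\left(\sqrt{\frac{s_j\Lambda}{n_j}}+\frac\Lambda{n_j}\right)\lesssim\frac\eta{\sqrt{A'}},$$
again by (13).

Since $\mathbb E_GD_0+4^{-k}\le\rho+3\eta/8$, the certifier passes in this round when $A'$ is large enough. The failure probability is at most $2^{-k}\delta+(k+1)\exp(-\Lambda)\le\delta$. The total number of queries is $\lesssim k2^k\lesssim k^2\Lambda\Gamma$, and $k\lesssim L$. ∎
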